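# A Goodness-of-Fit Test for General Learning Procedures: A Short Proof of the Null Limit and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

He, Chen, and Zhu (2025) assess a black-box learner through the cumulative covariance of its held-out residuals. Their main theorem states that the studentized statistic has a standard normal null limit as the test set size $n_2$ and the dimension $p$ diverge. As printed, the theorem is false: with independent predictors and $p=n_2^2$, the limit can be $\mathcal N(0,2/7)$. We show that its conclusion holds exactly when $p=o(n_2\tau)$, where $\tau$ is the root mean square of the underlying kernel, and we give a short elementary proof for this entire range. The proof writes the statistic exactly as a quadratic form in the residuals. It allows ties and a larger test set than the original statement. Outside the range we identify the limit and show that the test is conservative.

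**KEYWORDS:** Cumulative covariance; High-dimensional predictors; Model checking; Quadratic forms

## 1. Introduction

A small prediction error does not show that a learner has recovered the regression function, because the noise level is unknown. Zhang, Ding, and Yang (2023) addressed this problem for classifiers by testing held-out residuals. He, Chen, and Zhu (2025), henceforth HCZ, treated general responses and high-dimensional predictors. They used the cumulative covariance of Zhou et al. (2020), aggregated over coordinates as in Li et al. (2023). Their Theorem 1, which calibrates the test, asserts a standard normal null limit.

An example shows that this assertion needs a qualification. Suppose that the $p$ predictors are independent and continuous. The variance estimator of HCZ squares a sum of $p$ rank scores. Each score has mean about $-1/(3n_2)$, so the sum has mean of order $p/n_2$ and standard deviation of order $p^{1/2}$. Once $p$ is of order $n_2^2$, the mean inflates the variance estimator, although every assumption of the theorem holds. The strongest possible result is therefore a proof of the conclusion in every case where it is true. That is what we provide.

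The established route to limits of this kind is set out by Zhang, Yao, and Shao (2018) for the related martingale difference divergence. One takes the Hoeffding decomposition of a high-order U-statistic, bounds the remainder, applies a martingale limit theorem in the manner of Hall (1984), and proves ratio consistency of the variance estimator. For HCZ, the U-statistic has order five, and both the residuals and the marginal distributions are estimated. We have not consulted the online supplements of HCZ or Li et al. (2023), so our methodological comparison is with this general route. Recently, Liu, Yang, and Xu (2026) proposed a different statistic, calibrated by the bootstrap, that permits $n_2=o(r_{n_1}^{-2})$, where $r_{n_1}$ is the rate of the learner.

This article makes three contributions.

(a) We prove the null limit from three short lemmas, without a Hoeffding decomposition of the statistic, a martingale limit theorem, or any result of HCZ or Li et al. (2023). A single operator norm bound both gives normality and removes the error of the learner.

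(b) We weaken the splitting condition from $n_2=o(r_{n_1}^{-1})$ to $n_2=O(r_{n_1}^{-2})$.

(c) We show that our dimension condition is necessary, and we find the limit when it fails.

The normal approximation for quadratic forms that we use is classical (Rotar' 1979; de Jong 1987). So is its proof by Lindeberg's replacement method (see Chatterjee 2006), which we include.

Section 2 states the results, Section 3 discusses their use, and Section 4 concludes. The proofs are in the Appendix. Appendices A and B contain the whole proof of the normal limit, and Appendix C is needed only for the converse.

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The relation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, uniformly in the sample sizes and $p$. We write $a\asymp b$ if also $b\lesssim a$. Let $(n)_d=n(n-1)\cdots(n-d+1)$. A sum over indices in parentheses runs over ordered tuples of distinct indices.

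## 2. Methodology

### 2.1. Problem Formulation

Let $Y=m(\mathbf x)+\epsilon$, where $\mathbf x=(X_1,\dots,X_p)^\top\in\mathbb S\subseteq\mathbb R^p$ and $E(\epsilon\mid\mathbf x)=0$. A training sample of size $n_1$ yields an estimate $m_{\mathcal D_{n_1}}$ with error $\delta=m-m_{\mathcal D_{n_1}}$. An independent test sample consists of $n_2$ independent copies $(\mathbf x_i,Y_i)$ of $(\mathbf x,Y)$. Its residuals are
$$\varepsilon_i=Y_i-m_{\mathcal D_{n_1}}(\mathbf x_i)=\epsilon_i+\delta(\mathbf x_i).$$
**From now on, $n$ denotes $n_2$.** Limits are taken along a sequence of models in which $n_1,n,p\to\infty$.

### 2.2. Cumulative Covariance as a Quadratic Form

Let $\psi(x,y,z)=I(x<z)-I(y<z)$. The estimator of the aggregated cumulative covariance is
$$T=\frac1{4(n)_5}\sum_{k=1}^p\sum_{(i,a,j,b,r)}(\varepsilon_i-\varepsilon_a)(\varepsilon_j-\varepsilon_b)\,\psi(X_{ik},X_{ak},X_{rk})\,\psi(X_{jk},X_{bk},X_{rk}).$$
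Since $\psi$ is antisymmetric in its first two arguments, the four products of residuals contribute equally. Hence $T=\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon/\{2(n)_2\}$, where $A_{ii}=0$ and
$$A_{ij}=\frac2{(n-2)_3}\sum_{\substack{(a,b,r)\\ a,b,r\notin\{i,j\}}}\sum_{k=1}^p\psi(X_{ik},X_{ak},X_{rk})\,\psi(X_{jk},X_{bk},X_{rk}),\qquad i\ne j.\tag{2.1}$$
The matrix $\mathbf A$ is symmetric and depends only on the predictors.

### 2.3. Test Statistic

Let $F_k$ be the distribution function of $X_k$, which need not be continuous. Put $U_{ik}=F_k(X_{ik})$ and $\hat U_{ik}=n^{-1}\sum_{r=1}^nI(X_{rk}\le X_{ik})$. With $K_1(u,v)=u^2+v^2-2\max(u,v)+2/3$, define
$$V_{ij}=\sum_{k=1}^pK_1(U_{ik},U_{jk}),\qquad \hat V_{ij}=\sum_{k=1}^pK_1(\hat U_{ik},\hat U_{jk}),$$
$$Q=\frac{\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon}{\{2(n)_2\}^{1/2}},\qquad \hat\sigma^2=\frac1{(n)_2}\sum_{(i,j)}\varepsilon_i^2\varepsilon_j^2\hat V_{ij}^2.$$
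The variance estimator of HCZ is $S^2=\hat\sigma^2/(4c_n)$, where $c_n=\{(1-n^{-1})^2+n^{-2}\}^2\to1$. Their test statistic is therefore
$$Z=\{n(n-1)/2\}^{1/2}\,T/S=c_n^{1/2}\,Q/\hat\sigma.\tag{2.2}$$

Set
$$\tau^2=E(V_{12}^2),\qquad \kappa^4=E(V_{12}V_{23}V_{34}V_{41}),\qquad \sigma^2=E(\epsilon_1^2\epsilon_2^2V_{12}^2).$$
The following assumptions are those of HCZ. The third is their null hypothesis.

**Assumption 1.** There are constants $c,C$ with $0<c\le E(\epsilon^2\mid\mathbf x)\le E^{1/2}(\epsilon^4\mid\mathbf x)\le C<\infty$ almost surely.

**Assumption 2.** $\kappa=o(\tau)$ and $E(V_{12}^4)=o(n\tau^4)$.

**Assumption 3.** $\sup_{\mathbf x\in\mathbb S}|\delta(\mathbf x)|=O_p(r_{n_1})$, where $r_{n_1}\to0$.

Assumption 1 gives $\sigma\asymp\tau$. Theorem 1 of HCZ asserts that $Z\xrightarrow{d}\mathcal N(0,1)$ under Assumptions 1–3 and $nr_{n_1}\to0$. The last condition implies the splitting condition used below.

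**Theorem 1 (Standard normal limit).** *Suppose that Assumptions 1–3 hold and $nr_{n_1}^2=O(1)$. If $p=o(n\tau)$, then $Z\xrightarrow{d}\mathcal N(0,1)$.*

The remaining cases are governed by
$$\lambda_n=\frac{p\,E(\epsilon^2)}{3n\sigma}\asymp\frac p{n\tau}.$$

**Theorem 2 (Limit in higher dimensions).** *Suppose that Assumptions 1–3 hold and $nr_{n_1}^2=O(1)$. If $\lambda_n\to\lambda\in(0,\infty]$, then $Z\xrightarrow{d}\mathcal N\{0,(1+\lambda^2)^{-1}\}$. For $\lambda=\infty$, this means $Z\xrightarrow{p}0$.*

**Corollary 3 (Exact range and level).** *Suppose that Assumptions 1–3 hold and $nr_{n_1}^2=O(1)$. Then $Z\xrightarrow{d}\mathcal N(0,1)$ if and only if $p=o(n\tau)$. Whatever the growth of $p$, for every $z>0$,*
$$\limsup\Pr(Z>z)\le1-\Phi(z),\qquad \limsup\Pr(|Z|>z)\le2\{1-\Phi(z)\},$$
*where $\Phi$ is the standard normal distribution function.*

The dimension condition does not follow from the other assumptions.

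**Example 1 (A counterexample to the printed theorem).** Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and let $Y=\epsilon\sim\mathcal N(0,1)$ be independent of $\mathbf x$. Take the training mean as the learner, with $n_1=n^3$. Then Assumptions 1 and 3 hold, with $nr_{n_1}=n^{-1/2}\to0$.

Because $\int_0^1K_1(u,v)\,dv=0$, the variable $V_{12}$ is a sum of $p$ independent, bounded, centered terms. Each has variance $2/45$, so $\tau^2=2p/45$ and $E(V_{12}^4)=O(p^2)$. Only products using the same coordinate in all four factors contribute to $\kappa^4$, so $\kappa^4=O(p)$. Thus Assumption 2 holds whenever $n,p\to\infty$, and
$$\lambda_n^2=5p/(2n^2).$$
By Theorem 2, $Z\xrightarrow{d}\mathcal N(0,2/7)$ if $p=n^2$, and $Z\xrightarrow{p}0$ if $p=n^3$.

The bias responsible can be checked directly. Here $E(\hat U_{1k}^2)=(n+1)(2n+1)/(6n^2)$ and $E\max(\hat U_{1k},\hat U_{2k})=2(n+1)/(3n)$. Therefore $E(\hat V_{12})=-p(n-1)/(3n^2)$, whereas $E(V_{12})=0$.

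**Remark 1 (The alternative hypothesis).** We treat only the null limit, because the power claim in Theorem 2 of HCZ also fails as printed. In Example 1, take $p=n$ and a learner that always returns $m+1$. Their alternative holds with $r_n^{(a)}=1$, yet $T$ is unchanged by a shift of the residuals. The variance argument of Appendix B, with $\epsilon_i-1$ in place of $\epsilon_i$, gives $\hat\sigma/\tau\xrightarrow{p}2$. So $Z\xrightarrow{d}\mathcal N(0,1/4)$, and $|Z|$ does not diverge.

## 3. Implementation of the Test Statistic

### 3.1. Dimension and Splitting Ratio

The condition $p=o(n^2)$ always implies $p=o(n\tau)$. To see this, write
$$K_1(u,v)=(u-\tfrac12)^2+(v-\tfrac12)^2+\tfrac16-|u-v|.$$
With probability at least $1/12$, $U_{1k}$ and $U_{2k}$ fall in the same one of twelve equal subintervals of $[0,1]$, and then $K_1(U_{1k},U_{2k})\ge1/12$. Keeping the terms $k=l$ in (A.3) below gives $\tau^2\ge p/12^3$.

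For a learner with rate $r_{n_1}=n_1^{-1/2}$, our splitting condition allows a test set of the same order as the training set. The original condition requires $n=o(n_1^{1/2})$.

### 3.2. An Alternative Variance Estimator

Zhang, Yao, and Shao (2018) use the same centered matrix in the numerator and denominator of their statistic. The analog here is to replace $\hat V_{ij}$ by $A_{ij}$ in $\hat\sigma^2$. Appendix B then gives a standard normal limit whenever $\gamma^2=o(n\tau^2)$, with $\gamma$ as in (A.3), since only part (a) of Lemma 3 is needed. For independent continuous predictors, $\gamma^2=p/30$, so this version permits any growth of $p$.

## 4. Conclusion

The numerator of the HCZ statistic is a quadratic form with zero diagonal. Assumption 2 makes the operator norm of its approximating matrix negligible relative to the Frobenius norm. This accounts for both its normality and its insensitivity to the error of the learner. The restriction on the dimension comes from the bias of the rank scores in the variance estimator. Under the original assumptions the test always keeps its asymptotic level, and its null limit is standard normal exactly when $p=o(n\tau)$.

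## Appendix A. Three Lemmas

### A.1. Preliminaries

We use one variance bound repeatedly. Let $\bar h$ be the average of a function $h$ over all distinct $d$-tuples from $n'$ independent, identically distributed observations. Disjoint tuples give independent terms, and at most a fraction $d^2/n'$ of the pairs of tuples overlap. Hence
$$\operatorname{var}(\bar h)\le d^2E(h^2)/n'.\tag{A.1}$$

Put $\phi_{ik}(s)=I(U_{ik}<s)-s$. All integrals below are over $[0,1]$. Direct integration gives the first formula in
$$V_{ij}=2\sum_k\int\phi_{ik}(s)\phi_{jk}(s)\,ds,\qquad g_{ijr}:=\sum_k\phi_{ik}(U_{rk})\phi_{jk}(U_{rk}).\tag{A.2}$$
Let $\Delta_{kl}(s,t)=E\{\phi_{1k}(s)\phi_{1l}(t)\}$. Squaring in (A.2) and taking expectations gives
$$\tau^2=4\sum_{k,l}\iint\Delta_{kl}^2,\qquad \gamma^2:=E(g_{123}^2)=\sum_{k,l}E\{\Delta_{kl}(U_{3k},U_{3l})^2\}.\tag{A.3}$$

To allow ties, let $G_k(s)=\Pr(U_{1k}<s)$ and $\mu_k(s)=s-G_k(s)$. For a continuous margin, $\mu_k=0$ and the three facts below are immediate. In general they follow from standard properties of the quantile function: $U_{ik}<s$ if and only if $X_{ik}<F_k^{-1}(s)$; $F_k^{-1}(U_{ik})=X_{ik}$ almost surely; and $F_k^{-1}$ maps the uniform law to the law of $X_k$.

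- **(P1)** Almost surely, the $U_{ik}$ have the same order and ties as the $X_{ik}$. An expression involving $s$ only through the events $\{U_{ik}<s\}$ has the same mean whether $s$ is an independent uniform variable or an independent copy of $U_{1k}$.
- **(P2)** $G_k(s)\le s$, and $U_{1k}<s$ implies $U_{1k}\le G_k(s)$.
- **(P3)** The function $\mu_k$ rises linearly from $0$ to $a$ across each jump of $F_k$ of height $a$, and vanishes elsewhere. Almost surely, $\mu_k(U_{1k})$ is the jump at $X_{1k}$. Hence $E\{\mu_k(U_{1k})^2\}=3\int\mu_k^2$.

For any function $w$ with $|w|\le1$,
$$\big\|E\{w(\mathbf x_1)V_{13}\mid\mathbf x_3\}\big\|_2^2=E\{w(\mathbf x_1)w(\mathbf x_2)V_{13}V_{32}\}\le\big\|E(V_{13}V_{32}\mid\mathbf x_1,\mathbf x_2)\big\|_2=\kappa^2.\tag{A.4}$$
Since $E\phi_{1k}=-\mu_k$, we have $E(V_{12})=2\sum_k\int\mu_k^2$, and the centered version of $V_{12}$ is
$$W:=2\sum_k\int(\phi_{1k}+\mu_k)(\phi_{2k}+\mu_k)=V_{12}-E(V_{12}\mid\mathbf x_1)-E(V_{12}\mid\mathbf x_2)+E(V_{12}).$$
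It is orthogonal to $V_{12}-W$. This fact, (A.4) with $w=1$, and (P3) give
$$\|W\|_2\le\tau,\qquad \|W-V_{12}\|_2\le3\kappa,\qquad \sum_kE\{\mu_k(U_{1k})^2\}=\tfrac32E(V_{12})\le\tfrac32\kappa.\tag{A.5}$$

### A.2. Normal Approximation

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent, with mean zero, variance one, and uniformly bounded fourth moments. If $\mathbf B=(b_{ij})$ is symmetric with zero diagonal, then for every real $t$,*
$$\big|E\exp(\mathrm it\,\boldsymbol\xi^\top\mathbf B\boldsymbol\xi)-\exp(-t^2\|\mathbf B\|_F^2)\big|\lesssim|t|^3\,\|\mathbf B\|_{\rm op}\|\mathbf B\|_F^2.$$

*Proof.* Replace the $\xi_i$ one at a time by independent standard normal variables $\zeta_i$. At step $i$ the form is $R+\xi_iH$, where $(R,H)$ is independent of $(\xi_i,\zeta_i)$ and $H$ is a linear combination of the other variables with coefficients $2b_{ij}$. The first two moments of $\xi_i$ and $\zeta_i$ agree. By Taylor's formula, the characteristic function changes by at most a constant times $|t|^3E|H|^3$, and
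$$E|H|^3\le(EH^4)^{3/4}\lesssim\Big(\sum_jb_{ij}^2\Big)^{3/2}\le\|\mathbf B\|_{\rm op}\sum_jb_{ij}^2.$$
Summing over $i$ gives an error of the stated size.

The eigenvalues $\nu_i$ of $\mathbf B$ sum to zero, so $\boldsymbol\zeta^\top\mathbf B\boldsymbol\zeta$ has the law of $\sum_i\nu_i(\zeta_i^2-1)$. Replace each $\zeta_i^2-1$ by an independent $\mathcal N(0,2)$ variable in the same way. The error is at most a constant times $|t|^3\sum_i|\nu_i|^3\le|t|^3\|\mathbf B\|_{\rm op}\|\mathbf B\|_F^2$, and the resulting law is $\mathcal N(0,2\|\mathbf B\|_F^2)$. ∎

### A.3. Approximation of the Two Matrices

For continuous margins, the two sums in (A.3) aggregate the dependence coefficients of Blum, Kiefer, and Rosenblatt (1961) and Hoeffding (1948), respectively. We compare them using the familiar fact that a Lipschitz function cannot have a narrow peak.

**Lemma 2.** $\gamma^2\le2p^{2/3}\tau^{4/3}+3p\kappa$.

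*Proof.* Let $\Gamma_{kl}(s,t)=\operatorname{cov}\{I(U_{1k}<s),I(U_{1l}<t)\}$. Then $\Delta_{kl}(s,t)=\Gamma_{kl}(s,t)+\mu_k(s)\mu_l(t)$, and $4\sum_{k,l}\iint\Gamma_{kl}^2=E(W^2)\le\tau^2$.

Fix $s,t$ and put $h=|\Gamma_{kl}(s,t)|$, so that $h\le1-G_k(s)$. For $0<y<h$, let $s'=G_k(s)+y$. By (P2), the event $\{U_{1k}<s'\}$ contains $\{U_{1k}<s\}$, and their probabilities differ by at most $y$. Thus $|\Gamma_{kl}(s',t)|\ge h-y$. Squaring and integrating over $y$ gives
$$|\Gamma_{kl}(s,t)|^3\le3\int\Gamma_{kl}(s',t)^2\,ds'.$$
Substitute $(s,t)=(U_{3k},U_{3l})$ and take expectations. By (P1), $E|\Gamma_{kl}(U_{3k},U_{3l})|^3\le3\iint\Gamma_{kl}^2$. Hölder's inequality now yields
$$\sum_{k,l}E\{\Gamma_{kl}(U_{3k},U_{3l})^2\}\le(p^2)^{1/3}(3\tau^2/4)^{2/3}\le p^{2/3}\tau^{4/3}.$$
Finally, insert $\Delta_{kl}(s,t)^2\le2\Gamma_{kl}(s,t)^2+2\mu_k(s)^2$ into (A.3) and use (A.5). ∎

**Lemma 3.**

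(a) $\|A_{12}-V_{12}\|_2\lesssim n^{-1/2}\gamma+\kappa$.

(b) $\|\hat V_{12}-V_{12}\|_2\lesssim n^{-1/2}(\gamma+\tau)+p/n$.

*Proof.* (a) Almost surely, $\psi(X_{ik},X_{ak},X_{rk})=\phi_{ik}(U_{rk})-\phi_{ak}(U_{rk})$. For $(i,j)=(1,2)$, the sum over $k$ in (2.1) therefore equals $g_{12r}-g_{1br}-g_{a2r}+g_{abr}$, whose norm is at most $4\gamma$. Averaging over $\mathbf x_a,\mathbf x_b$, and then over $\mathbf x_r$ by (P1), gives $E(A_{12}\mid\mathbf x_1,\mathbf x_2)=W$. Applying (A.1) conditionally on $(\mathbf x_1,\mathbf x_2)$ gives $\|A_{12}-W\|_2\lesssim n^{-1/2}\gamma$. Now use (A.5).

(b) Put $e_{ik}=\hat U_{ik}-U_{ik}$ and write $u\vee v=\max(u,v)$. Distribution functions commute with maxima, so expanding $K_1$ gives the exact identity
$$\hat V_{12}-V_{12}=\sum_k(e_{1k}^2+e_{2k}^2)+\frac1n\sum_{r=1}^nL_r,\qquad L_r=\sum_k\ell(U_{1k},U_{2k},U_{rk}),$$
where
$$\begin{aligned}\ell(u,v,t)&=2u\{I(t\le u)-u\}+2v\{I(t\le v)-v\}-2\{I(t\le u\vee v)-u\vee v\}\\&=2\{I(u<t)-t\}\{I(v<t)-t\}-K_1(u,t)-K_1(v,t)-K_1(u,v).\end{aligned}$$
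The second line follows from $u\vee t=u+(t-u)I(u<t)$, its analog for $v$, and $I(t\le u\vee v)=1-I(u<t)I(v<t)$.

By the first line, $L_3,\dots,L_n$ are independent and centered given $(\mathbf x_1,\mathbf x_2)$. By the second, $L_3=2g_{123}-V_{13}-V_{23}-V_{12}$. Therefore
$$\|\hat V_{12}-V_{12}-\rho\|_2\le\frac{2\gamma+3\tau}{n^{1/2}},\qquad \rho:=\sum_k(e_{1k}^2+e_{2k}^2)+\frac{L_1+L_2}n.\tag{A.6}$$
Given $\mathbf x_i$, the variable $n\hat U_{ik}-1$ is binomial with parameters $n-1$ and $U_{ik}$, so $E(e_{ik}^4)\lesssim n^{-2}$. Also $|L_r|\le6p$. Hence $\|\rho\|_2\lesssim p/n$. ∎

## Appendix B. Proof of Theorem 1

We have $\sup|\delta|=O_p(n^{-1/2})$. By conditioning on the training sample, it suffices to treat nonrandom $\delta$ with $\sup|\delta|\le Mn^{-1/2}$, for a fixed $M$. All bounds below are uniform over such $\delta$. The vector $\boldsymbol\delta=\boldsymbol\varepsilon-\boldsymbol\epsilon$ then has Euclidean norm at most $M$.

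Let $\mathcal X=(\mathbf x_1,\dots,\mathbf x_n)$. Let $\mathbf V$ have off-diagonal entries $V_{ij}$ and zero diagonal, and define
$$Q_0=\frac{\boldsymbol\epsilon^\top\mathbf V\boldsymbol\epsilon}{\{2(n)_2\}^{1/2}},\qquad \sigma_0^2=\frac1{(n)_2}\sum_{(i,j)}\epsilon_i^2\epsilon_j^2V_{ij}^2.$$
Steps 1–3 do not use the condition $p=o(n\tau)$.

*Step 1: The limit of $Q_0$.* Expand $\operatorname{tr}(\mathbf V^4)=\sum V_{ij}V_{ja}V_{ab}V_{bi}$. A nonzero term has four distinct indices, or has $i=a$ or $j=b$. By Hölder's inequality and Assumption 2,
$$E\|\mathbf V\|_{\rm op}^4\le E\operatorname{tr}(\mathbf V^4)\le n^4\kappa^4+2n^3E(V_{12}^4)=o(n^4\tau^4).\tag{B.1}$$
Next, $E(\sigma_0^2)=\sigma^2$, and (A.1) gives $\operatorname{var}(\sigma_0^2)\lesssim E(V_{12}^4)/n=o(\sigma^4)$. So both $\sigma_0^2/\sigma^2$ and $E(\sigma_0^2\mid\mathcal X)/\sigma^2$ tend to one in $L^2$.

Put $d_i=E^{1/2}(\epsilon_i^2\mid\mathbf x_i)$, $\xi_i=\epsilon_i/d_i$, and $\mathbf D=\operatorname{diag}(d_i)$. Then $Q_0/\sigma=\boldsymbol\xi^\top\mathbf B\boldsymbol\xi$ with $\mathbf B=\mathbf D\mathbf V\mathbf D/[\sigma\{2(n)_2\}^{1/2}]$. Here
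$$2\|\mathbf B\|_F^2=E(\sigma_0^2\mid\mathcal X)/\sigma^2\xrightarrow{p}1,\qquad \|\mathbf B\|_{\rm op}\xrightarrow{p}0,\qquad E(\xi_i^4\mid\mathcal X)\le C^2/c^2.$$
Lemma 1, applied given $\mathcal X$, and bounded convergence show that $Q_0/\sigma\xrightarrow{d}\mathcal N(0,1)$.

*Step 2: The numerator.* Let $\mathbf H$ be any symmetric matrix with zero diagonal that depends only on $\mathcal X$. Since $\boldsymbol\varepsilon^\top\mathbf H\boldsymbol\varepsilon-\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon=2\boldsymbol\delta^\top\mathbf H\boldsymbol\epsilon+\boldsymbol\delta^\top\mathbf H\boldsymbol\delta$,
$$E\{(\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon)^2\mid\mathcal X\}\lesssim\|\mathbf H\|_F^2,\qquad E\{(\boldsymbol\varepsilon^\top\mathbf H\boldsymbol\varepsilon-\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon)^2\mid\mathcal X\}\lesssim\|\mathbf H\|_{\rm op}^2.$$
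Apply both bounds to $\mathbf A-\mathbf V$, using $\|\cdot\|_{\rm op}\le\|\cdot\|_F$. Apply the second to $\mathbf V$, using (B.1). The result is
$$\|Q-Q_0\|_2\lesssim\|A_{12}-V_{12}\|_2+o(\tau).\tag{B.2}$$

*Step 3: The denominator.* Both $\hat\sigma$ and $\sigma_0$ are normalized Euclidean norms, so the triangle inequality gives
$$\|\hat\sigma-\sigma_0\|_2\le\|\varepsilon_1\varepsilon_2\hat V_{12}-\epsilon_1\epsilon_2V_{12}\|_2\lesssim\|\hat V_{12}-V_{12}\|_2+n^{-1/2}\|V_{12}\|_2.\tag{B.3}$$
The last step uses $E(\varepsilon_1^2\varepsilon_2^2\mid\mathcal X)\lesssim1$ and $E\{(\varepsilon_1\varepsilon_2-\epsilon_1\epsilon_2)^2\mid\mathcal X\}\lesssim1/n$.

Now suppose that $p=o(n\tau)$. Since $\tau\lesssim p$ and $\kappa=o(\tau)$, Lemma 2 gives $\gamma^2\lesssim p\tau=o(n\tau^2)$. By Lemma 3, the right sides of (B.2) and (B.3) are $o(\tau)$. Thus $Q/\sigma\xrightarrow{d}\mathcal N(0,1)$ and $\hat\sigma/\sigma\xrightarrow{p}1$, and (2.2) completes the proof. ∎

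## Appendix C. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* We keep the reduction and notation of Appendix B. Put $\beta=p/(3n)$. Since $\lambda>0$, we have $\tau\lesssim\beta$ and $\kappa=o(\beta)$. Lemma 2 gives
$$\gamma^2/n\lesssim n^{-1/3}\beta^2+\beta\kappa=o(\beta^2).$$
By Lemma 3(a), (B.2), and (A.6),
$$\|Q-Q_0\|_2=o(\beta),\qquad \|\hat V_{12}-V_{12}-\rho\|_2=o(\beta).\tag{C.1}$$

*Step 1: The bias.* Write $\approx$ for equality up to a term with $L^2$ norm $o(p)$. We show that $n\rho\approx-p/3$. Note that $\tau$, $\kappa$, and $\gamma$ are all $o(p)$.

Let $N=\sum_kI(U_{1k}=U_{2k})$. By (P3), (A.5), and the Cauchy–Schwarz inequality, $E(N)=\sum_kE\{\mu_k(U_{1k})\}\le(3p\kappa/2)^{1/2}=o(p)$. As $N\le p$, this gives $N\approx0$. For $u\ne v$, substitution shows that
$$\ell(u,v,u)+\ell(u,v,v)=-3K_1(u,v)-(1-u)^2-(1-v)^2.$$
Since $N\approx0$ and $V_{12}\approx0$,
$$L_1+L_2\approx-\sum_k\{(1-U_{1k})^2+(1-U_{2k})^2\}.\tag{C.2}$$

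Define $g^+_{ijr}$ as $g_{ijr}$ with $\le$ in place of $<$. Observation 1 contributes at most $1/n$ to $e_{1k}$, and $\|e_{1k}\|_2\lesssim n^{-1/2}$. Dropping that contribution gives
$$n\sum_ke_{1k}^2\approx\frac1n\sum_{a,b\ge2}g^+_{ab1}.$$
The terms with $a<b$ are orthogonal, because each factor is centered given $\mathbf x_1$. Each has norm at most $\gamma+2\|N\|_2=o(p)$, so the terms with $a\ne b$ contribute $\approx0$ in total. Given $\mathbf x_1$, the terms with $a=b$ are independent, are bounded by $p$, and have mean $\sum_kU_{1k}(1-U_{1k})$. Hence
$$n\sum_ke_{1k}^2\approx\sum_kU_{1k}(1-U_{1k}),\tag{C.3}$$
and likewise for observation 2.

By (C.2) and (C.3), $n\rho\approx\sum_k\{q(U_{1k})+q(U_{2k})\}$, where $q(u)=(1-u)(2u-1)$. We have $\int q=-1/6$ and $|q'|\le3$. Integration by parts gives $q(U_{1k})+1/6=-\int q'(s)\phi_{1k}(s)\,ds$. By (A.3) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_kq(U_{1k})+\frac p6\Big\|_2^2\le9\sum_{k,l}\iint|\Delta_{kl}|\le\frac92\,p\tau=o(p^2).$$
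Thus $n\rho\approx-p/3$, and (C.1) yields $\|\hat V_{12}-(V_{12}-\beta)\|_2=o(\beta)$.

*Step 2: The limit.* Define $\sigma_1^2$ as $\sigma_0^2$ with $V_{ij}-\beta$ in place of $V_{ij}$. The same substitution in (B.3) gives $\|\hat\sigma-\sigma_1\|_2=o(\beta)$. By (A.1), $\operatorname{var}(\sigma_1^2)\lesssim\{E(V_{12}^4)+\beta^4\}/n=o(\beta^4)$. Taking $w(\mathbf x)=E(\epsilon^2\mid\mathbf x)/C$ in (A.4) shows that $|E(\epsilon_1^2\epsilon_2^2V_{12})|\le C^2\kappa=o(\beta)$. Therefore
$$E(\sigma_1^2)=\sigma^2+\beta^2\{E(\epsilon^2)\}^2+o(\beta^2)=\sigma^2(1+\lambda_n^2)+o(\beta^2).$$
Since $\sigma^2(1+\lambda_n^2)\asymp\beta^2$, we obtain $\hat\sigma^2/\{\sigma^2(1+\lambda_n^2)\}\xrightarrow{p}1$. Together with (2.2) and (C.1), this gives
$$Z=(1+\lambda_n^2)^{-1/2}\,Q_0/\sigma+o_p(1).$$
Step 1 of Appendix B completes the proof. ∎

*Proof of Corollary 3.* The condition $p=o(n\tau)$ is equivalent to $\lambda_n\to0$. Every subsequence has a further subsequence along which $\lambda_n$ converges to some $\lambda\in[0,\infty]$. By Theorems 1 and 2, $Z$ converges along it to a centered normal law with variance $(1+\lambda^2)^{-1}$. This variance is at most one, with equality only if $\lambda=0$. Both assertions follow. ∎
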